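\documentclass[12pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\unifdist}{\textsf{Unif}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\flip}{\textsf{flip}}
\newcommand{\ent}{\mathcal{H}}

\begin{document}

\title{Perfect Simulation of Vervaat Perpetuities \\ in Constant Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Vervaat perpetuities are a family of distributions indexed by
$\beta \in (0,\infty)$. Cloud and Huber drew from them exactly using
$O(\beta\ln(\beta))$ uniform variates on average, and the fastest methods
since then take time linear in $\beta$. This work gives an exact method that
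uses one uniform variate and $O(1)$ elementary operations on average,
uniformly over all $\beta$. Every moment of the running time is also bounded
in $\beta$. When the method is run on fair bits, it comes within an absolute
additive constant of the entropy lower bound at every precision. For large
$\beta$, the constant expected time carries over to perpetuities with bounded
random payments whose moments are known.
\end{abstract}

\section{Introduction}

The random variables studied here are sums of randomly discounted payments.

\begin{definition}
Let $W, W_1, W_2, \ldots$ be independent and identically distributed (iid),
with $W \geq 0$ and $\mean[W] < 1$. The {\em perpetuity} with discount $W$ is
\[
Y = \sum_{n=1}^\infty W_1 W_2 \cdots W_n .
\]
\end{definition}

Factoring out $W_1$ shows that $Y \sim W(1+Y)$, where $\sim$ means equality
in distribution and the two variables on the right are independent.

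\subsection{Vervaat perpetuities}

\begin{definition}
For $\beta > 0$, the {\em Vervaat perpetuity} with parameter $\beta$ is the
perpetuity with discount $W = U^{1/\beta}$, where $U \sim \unifdist([0,1])$.
\end{definition}

The family is named after~\cite{vervaat1979}. The case $\beta = 1$ is the
Dickman distribution, familiar from number theory and from the analysis of
{\tt Quickselect}.

Devroye~\cite{devroye2001} sampled from the family by acceptance/rejection,
approximating the density by numerical Fourier inversion. His envelope has
area of order $\beta^2$ for large $\beta$. Fill and Huber~\cite{fillh2010}
used dominated coupling from the past (cftp), with
$\exp(\beta\ln(\beta) + \Theta(\beta))$ steps on average. Other cftp methods
appear in~\cite{devroyef2010,blanchets2011}. Cloud and
Huber~\cite{cloudh2017} brought the expected number of uniforms down to
$O(\beta\ln(\beta))$.

Chi~\cite{chi2012} and Dassios, Qu and Lim~\cite{dassiosql2019} used the
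infinite divisibility of $Y$. The algorithm of~\cite{dassiosql2019} follows a
L\'evy process up to time $\beta$, one renewal at a time, so its cost is
linear in $\beta$. Linear cost can also be had by adding
$\lceil\beta\rceil$ independent draws with parameter at most 1. No method
with sublinear cost appears to be known.

The aim here is to remove the dependence on $\beta$ altogether. Since the
digits of one uniform can be spent on many random choices, all of the work
will be counted along with the uniforms. An {\em operation} is an arithmetic
operation or comparison on real numbers, an evaluation of $\exp$, $\ln$ or
$\cos$, or a memory access. No special functions, precomputed tables or
unit-cost floor function are used. Throughout, $C$, $c$ and the constants
in $O(\cdot)$ are positive and absolute.

\begin{theorem}
\label{THM:main}
For every $\beta \in (0,\infty)$, the algorithm of Section~\ref{SEC:new}
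returns an exact draw of the Vervaat perpetuity. It uses $T = 1$ uniform
variate and $N$ operations, setup included, where
\[
\prob(N > n) \leq C\exp(-c\,n^{1/5}) \quad \text{for all } n \geq 0.
\]
In particular $\mean[N] = O(1)$, and each moment of $N$ is bounded uniformly
in $\beta$.
\end{theorem}

Both $T = 1$ and the order of $\mean[N]$ are best possible. The gain does not
rest on exact real arithmetic. Write $\ent(Z)$ for the entropy in bits of a
discrete variable $Z$. Knuth and Yao~\cite{knuthy1976} showed that any exact
sampler for $Z$ reads at least $\ent(Z)$ fair bits on average.

\begin{theorem}
\label{THM:bits}
For every $\beta > 0$ and integer $n \geq 0$, the variable
$Z = \lfloor 2^n Y \rfloor$ can be drawn exactly using at most $\ent(Z) + C$
fair bits on average. For rational $\beta \geq 4$, this can be done on a
Turing machine in expected time polynomial in $n$ and the binary length of
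$\beta$.
\end{theorem}

The outline of the method is that of~\cite{devroye2001}: reject from an
envelope, and compute the density only as accurately as the decision
requires. Placing the envelope on the central limit scale is in the spirit of
Devroye's work on iid sums~\cite{devroye1988}. Rejection on dyadic boxes, and
the way it leads to entropy bounds, are due to Devroye and
Gravel~\cite{devroyeg2017}, who assume an oracle for the extrema of the
density. What is new is a set of estimates that are uniform in $\beta$. The
main one is that $k$ bits of the standardized density can be computed in
$O(k^4)$ operations, whatever the parameter and the argument.

Section~\ref{SEC:method} builds the algorithm and shows that it is exact.
Section~\ref{SEC:runtime} bounds its cost and completes the proofs of the two
theorems. Section~\ref{SEC:payments} treats random payments.

\section{The method}
\label{SEC:method}

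\subsection{The distribution}

Let $F$ be the distribution function of the Vervaat perpetuity $Y$. For
complex $z$, put
\[
I(z) = \int_0^1 \frac{e^{zx}-1}{x}\,dx = \sum_{r=1}^\infty \frac{z^r}{r \cdot r!}.
\]
The first lemma is classical.

\begin{lemma}
\label{LEM:facts}
For all complex $z$, $\mean[e^{zY}] = e^{\beta I(z)}$. The variable $Y$ has a
density $f$ that is continuous on $(0,\infty)$ and satisfies
\begin{equation}
\label{EQN:delay}
y f(y) = \beta\,[F(y) - F(y-1)], \qquad y > 0.
\end{equation}
Also $F(y) = F(1)y^\beta$ on $[0,1]$, with $F(1) > 0$.
\end{lemma}

\begin{proof}
The variables $-\ln(W_n)$ are exponential with rate $\beta$. So the products
$W_1\cdots W_n$ form a Poisson process on $(0,1)$ of intensity $\beta\,dx/x$,
and Campbell's formula gives the transform. Conditioning on $Y$ in $W(1+Y)$
gives, for $y > 0$,
\begin{align}
\label{EQN:density}
f(y) &= \beta y^{\beta-1}\,\mean[(1+Y)^{-\beta}\ind(Y > y-1)], \\
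F(y) &= F(y-1) + y^{\beta}\,\mean[(1+Y)^{-\beta}\ind(Y > y-1)]. \nonumber
\end{align}
As $Y$ has no atoms, the expectation is continuous in $y$. It is a positive
constant for $y \leq 1$. The remaining claims follow.
\end{proof}

Thus $Y$ has mean $\beta$ and variance $\beta/2$, and parameters add when
independent Vervaat perpetuities are added. The next lemma controls the
transform on vertical lines. Here $\ii$ is the imaginary unit.

\begin{lemma}
\label{LEM:decay}
For real $s$ and $t$,
\[
\operatorname{Re} I(s+\ii t) \leq I(s) - \tfrac12 e^{-|s|}\ln(1+t^2/2).
\]
\end{lemma}

\begin{proof}
By symmetry take $t \geq 0$. Then
\[
I(s) - \operatorname{Re} I(s+\ii t)
 = \int_0^1 e^{sx}\,\frac{1-\cos(tx)}{x}\,dx
 \geq e^{-|s|}\int_0^t \frac{1-\cos v}{v}\,dv.
\]
So it is enough to show that
\[
\int_0^t \frac{1-\cos v}{v}\,dv - \frac12\ln(1+t^2/2)
 = \int_0^t \left[\frac{1}{1+v^2/2} - \cos v\right]\frac{dv}{v}
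\]
is nonnegative. On $[0,\pi/2]$ the integrand on the right is nonnegative,
because
\[
(1+v^2/2)\cos v \leq (1+v^2/2)(1 - v^2/2 + v^4/24) = 1 - v^4(10-v^2)/48 \leq 1.
\]
Beyond $\pi/2$ it is at least $-\cos(v)/v$. The arches of this function
alternate in sign and decrease in area, and the first one after $\pi/2$ is
positive. So its integral over $[\pi/2,t]$ is nonnegative for $t \geq \pi/2$.
\end{proof}

\subsection{The earlier method}

The method of Cloud and Huber runs the Markov chain
$X_{t+1} = W_{t+1}(1+X_t)$ from 0 and from a dominating state. It stops when
the two copies meet, at which point both agree with a stationary copy. No
change of coupling can improve the order of their bound.

\begin{lemma}
Let $X_0 = 0$. Under any coupling of $X_t$ with $Y$,
\[
\prob(X_t = Y) \leq 4e^{2t/\beta}/\beta.
\]
This is at most $1/2$ for $t \leq (\beta/2)\ln(\beta/8)$.
\end{lemma}

\begin{proof}
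The variable $X_t$ is distributed as the sum of the first $t$ terms of the
perpetuity. Its mean is $\beta - \Delta$, where
$\Delta = \beta(1+1/\beta)^{-t} \geq \beta e^{-t/\beta}$. The terms are
positively correlated, so its variance is at most that of $Y$, which is
$\beta/2$. If $X_t = Y$, then one of the two is at least $\Delta/2$ from its
mean. By Chebyshev's inequality this has probability at most
$4\beta/\Delta^2$.
\end{proof}

The new method therefore does not run the chain.

\subsection{The envelope}

Write $Y = \psi(X)$, where $\psi$ is the following increasing function. For
$\beta \geq 4$, let
\[
\sigma = \sqrt{\beta/2}, \qquad \psi(x) = \beta + \sigma x,
\qquad A = 4/3, \qquad K = 1.
\]
For $\beta < 4$, let
\[
\psi(x) = \begin{cases} x^{1/\beta} & 0 \leq x \leq 1, \\
 4x-3 & x > 1, \end{cases}
\qquad A = 16, \qquad K = 112.
\]
Let $g$ be the density of $X$. In the second case, Lemma~\ref{LEM:facts} shows
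that $g(x)$ is $0$ for $x < 0$, is $F(1)$ for $0 < x < 1$, and is $4f(4x-3)$
for $x > 1$.

\begin{lemma}
\label{LEM:envelope}
For every $\beta > 0$, integer $m$ and $x \in (m,m+1)$,
\[
g(x) \leq A\,2^{-|x|} \qquad\text{and}\qquad |g'(x)| \leq \frac{K}{x-m}.
\]
\end{lemma}

\begin{proof}
From $r = 2$ on, the ratio of consecutive terms in the series for $I(s)$ is at
most $2|s|/9$ in absolute value. Hence
\begin{equation}
\label{EQN:I}
I(s) - s \leq (9/32)s^2 \qquad \text{for real } |s| \leq 1/2.
\end{equation}

Suppose $\beta \geq 4$. Let $\theta = \pm\ln(2)$ and $s = \theta/\sigma$, so
that $|s| \leq 1/2$ and $e^{-|s|} \geq 1/2$. Lemma~\ref{LEM:decay} with
$t = u/\sigma$ gives
\[
|\mean[e^{(\theta+\ii u)X}]|
 \leq e^{\beta(I(s)-s)}(1+u^2/\beta)^{-\beta/4}
 \leq \tfrac43 (1+u^2/4)^{-1}.
\]
The last step uses Bernoulli's inequality and
$\beta(I(s)-s) \leq (9/16)\ln^2(2) < \ln(4/3)$. The right side integrates to
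$(4/3)2\pi$, so Fourier inversion gives $e^{\theta x}g(x) \leq 4/3$. Taking
both signs of $\theta$ proves the first bound.

Let $\chi(u) = \mean[e^{\ii uX}]$. Since $(1+u^2/b)^b$ increases with $b$,
Lemma~\ref{LEM:decay} with $s = 0$ gives
\begin{equation}
\label{EQN:chi}
|\chi(u)| \leq (1+u^2/b)^{-b/2} \qquad \text{for } 0 < b \leq \beta.
\end{equation}
Taking $b = 4$ yields
$|g'| \leq (2\pi)^{-1}\int |u|(1+u^2/4)^{-2}\,du = 2/\pi < 1$.

Now suppose $\beta < 4$. Both bounds are clear for $x < 1$, so let $x > 1$ and
$y = 4x-3$. First note that $f(y) \leq 1$. For $\beta \leq 1$ this follows
from~\eqref{EQN:delay}. For $\beta > 1$, the variable $Y$ has an independent
summand with parameter 1, whose density is at most 1 by~\eqref{EQN:density}.
So $g(x) \leq 4$, which is enough for $x < 2$.

For $x > 2$, take $s = \ln(2)/4$. Then $e^{\beta I(s)} \leq 5/2$
by~\eqref{EQN:I}. By~\eqref{EQN:delay} and Markov's inequality,
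\[
g(x) \leq \frac{4\beta}{y}\,\prob(Y > y-1)
 \leq \frac{16}{5}\cdot\frac52\cdot 2^{-(x-1)} = 16\cdot 2^{-x}.
\]
Finally, differentiating~\eqref{EQN:delay} gives
$yf'(y) = (\beta-1)f(y) - \beta f(y-1)$, and~\eqref{EQN:delay} also gives
$f(y-1) \leq \beta/(y-1)$. So $|f'(y)| \leq 3 + 16/(y-1)$ and
\[
|g'(x)| = 16|f'(y)| \leq 48 + \frac{64}{x-1} \leq \frac{112}{x-m}. \qedhere
\]
\end{proof}

\subsection{Computing the density}

Two routines are used to find $g(x)$ to within $2^{-k}$, for an integer
$k \geq 1$. The first is fast when $\beta$ is at least of order $k$. When
$\beta$ is smaller than that, the second can afford to work its way across
the whole bulk of the distribution. Put $p = k+3$ throughout this subsection.

The first routine applies the trapezoidal rule to the inversion integral. Its
error is found by Poisson summation, as in~\cite{abatew1992}.

\begin{lemma}
\label{LEM:fourier}
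For $\beta \geq 4$ and any $x$, the value $g(x)$ can be computed to within
$2^{-k}$ in $O(k^{5/2}4^{k/3})$ operations. If $\beta \geq p$, then
$O(k^{5/2})$ operations suffice.
\end{lemma}

\begin{proof}
If $|x| \geq p$, return 0, which is accurate enough by
Lemma~\ref{LEM:envelope}. Otherwise set
\begin{gather*}
b = \min\{\beta,p\}, \qquad \rho = 2^{p/(b-1)}, \qquad R = \rho\sqrt{b}, \\
J = \lceil pR/3 \rceil, \qquad Q = \max\{p,\lceil 11\rho \rceil\},
\qquad u_j = \pi j/p.
\end{gather*}
Note that $b \geq 4$, $\rho \geq 2$ and $R \geq 4$. By Lemma~\ref{LEM:facts},
$\chi = \exp(\Lambda_\infty)$, where
\[
\Lambda_Q(u) = \beta\sum_{r=2}^{Q}\frac{(\ii u/\sigma)^r}{r\cdot r!}.
\]
Return
\[
\frac{1}{2p}\Big[1 + 2\sum_{j=1}^{J} e^{\operatorname{Re}\Lambda_Q(u_j)}
 \cos\big(\operatorname{Im}\Lambda_Q(u_j) - u_jx\big)\Big]
 = \frac{1}{2p}\sum_{|j|\leq J} e^{\Lambda_Q(u_j) - \ii u_jx}.
\]
With the ceilings found by counting, this takes
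$O(JQ) = O(p^{5/2}\rho^2)$ operations. Always $\rho \leq 2^{p/3}$, and
$\rho \leq 2^{4/3}$ when $\beta \geq p$. This gives the two bounds on the cost.

For the error, start from
\[
\sum_{m\in\mathbb{Z}} g(x+2pm)
 = \frac{1}{2p}\sum_{j\in\mathbb{Z}}\chi(u_j)e^{-\ii u_jx}.
\]
This holds at every $x$, since the left side is a continuous periodic function
and the right side is its absolutely convergent Fourier series. For $|x| < p$,
the terms on the left with $m \neq 0$ add up to at most
$(8/3)2^{-p}/(1-4^{-p}) \leq 3\cdot 2^{-p}$.

Next, $u_J \geq R$. By~\eqref{EQN:chi}, the terms on the right with $|j| > J$
contribute at most
\[
\frac1\pi\int_R^\infty (u/\sqrt b)^{-b}\,du
 = \frac{\sqrt b}{\pi(b-1)}\,\rho^{1-b} \leq 2^{-p}.
\]

Last, for $|j| \leq J$ we have $|u_j| \leq \pi R/3 + \pi/4 \leq \sqrt2 R$.
Hence $|u_j|/\sigma \leq 2\rho$ and
$\beta(u_j/\sigma)^2 = 2u_j^2 \leq 4\rho^2b$. Using $b \leq Q$,
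$r! \geq (r/e)^r$ and $Q \geq 4e\rho$,
\[
|\Lambda_\infty(u_j) - \Lambda_Q(u_j)|
 \leq b\sum_{r>Q}\frac{(2\rho)^r}{r\cdot r!}
 \leq \sum_{r>Q}\Big(\frac{2e\rho}{r}\Big)^r \leq 2^{-Q} \leq 2^{-p}.
\]
So $|e^{\Lambda_Q(u_j)} - \chi(u_j)| \leq 2^{1-p}|\chi(u_j)|$, and there is no
error at $j = 0$. By~\eqref{EQN:chi} these errors contribute at most
\[
\frac{2^{1-p}}{\pi}\int_0^\infty (1+u^2/4)^{-2}\,du = 2^{-p}.
\]
The total error is at most $5\cdot 2^{-p} < 2^{-k}$.
\end{proof}

The second routine solves~\eqref{EQN:delay} by power series. Alternating
expansions for equations of this type are well known~\cite{wheeler1990}, as is
the use of power series for the Dickman function~\cite{marsagliazm1989}. The
form below has a simple error bound for every $\beta$.

Let $a_{0,0} = 1$, and let $a_{0,j} = a_{n,0} = 0$ for $n,j \geq 1$. For
$n,j \geq 1$, define
\begin{equation}
\label{EQN:recurrence}
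n(j+\beta)\,a_{n,j} = (n-1)(j-1)\,a_{n,j-1} + \beta\sum_{l=0}^{j-1}a_{n-1,l}.
\end{equation}

\begin{lemma}
\label{LEM:expansion}
For all $n$ and $j$, $0 \leq a_{n,j} \leq \beta^n$. The function
$\Phi = F/F(1)$ is given for $y > 0$ by
\begin{equation}
\label{EQN:expansion}
\Phi(y) = \sum_{0\leq n<y}(-1)^n(y-n)^\beta
 \sum_{j=0}^\infty a_{n,j}\Big(\frac{y-n}{y-n+1}\Big)^j.
\end{equation}
\end{lemma}

\begin{proof}
Use induction on $n$, and then on $j$. The right side
of~\eqref{EQN:recurrence} is nonnegative and at most
$[(n-1)(j-1)+j]\beta^n \leq nj\beta^n$, which gives the first claim.

So $P_n(w) = \sum_j a_{n,j}w^j$ converges for $|w| < 1$. For $n \geq 1$,
comparing coefficients shows that~\eqref{EQN:recurrence} amounts to
\[
[n-(n-1)w]\,wP_n'(w) + n\beta P_n(w) = \frac{\beta w}{1-w}P_{n-1}(w).
\]
For $v > 0$, put $w = v/(1+v)$ and $h_n(v) = v^\beta P_n(w)$. Put $h_n(v) = 0$
for $v \leq 0$, so that $h_n$ is continuous. Since $dw/dv = (1-w)^2$ and
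$(v+n)(1-w) = n-(n-1)w$, for $v > 0$ and $n \geq 1$ we get
\begin{align*}
(v+n)h_n'(v) - \beta h_n(v)
 &= v^\beta\,\frac{1-w}{w}\Big(n\beta P_n(w) + [n-(n-1)w]\,wP_n'(w)\Big) \\
 &= \beta h_{n-1}(v).
\end{align*}
For $n = 0$ the left side is zero.

The right side of~\eqref{EQN:expansion} is
$\Psi(y) = \sum_{n\geq0}(-1)^nh_n(y-n)$. It is continuous, it agrees with
$\Phi$ on $(-\infty,1]$, and by the above it satisfies
\[
y\Psi'(y) - \beta\Psi(y) = -\beta\Psi(y-1)
\]
at each noninteger $y > 0$. By~\eqref{EQN:delay}, $\Phi$ satisfies the same
equation. If the two agree up to an integer $n \geq 1$, then
$y^{-\beta}(\Psi(y)-\Phi(y))$ vanishes at $n$ and has derivative zero on
$(n,n+1)$. So they agree up to $n+1$, and hence everywhere.
\end{proof}

\begin{lemma}
\label{LEM:series}
For $0 < \beta < p$ and any noninteger $x$, the value $g(x)$ can be computed
to within $2^{-k}$ in $O(k^4)$ operations.
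\end{lemma}

\begin{proof}
Let $L = 4p \geq 16$ and $\epsilon = e^{-2p}$. For $0 < y \leq L$, let
$\hat\Phi(y)$ be~\eqref{EQN:expansion} with the inner sums restricted to
$j < L^3$. If running sums are kept in~\eqref{EQN:recurrence}, this takes
$O(L^4)$ operations.

The term $n = 0$ is exact. There are fewer than $L$ other terms, and in each
of them $(y-n)^\beta \leq L^L$, $a_{n,j} \leq L^{L-1}$ and
$(y-n)/(y-n+1) \leq 1-1/L$. Therefore
\[
|\hat\Phi(y)-\Phi(y)| \leq L^{2L}\sum_{j\geq L^3}(1-1/L)^j
 \leq L^{3L}e^{-L^2} \leq e^{-L} \leq \epsilon.
\]

Let $\hat F(y)$ be $0$ for $y \leq 0$, be $\hat\Phi(y)/\hat\Phi(L)$ for
$0 < y \leq L$, and be $1$ for $y > L$. On $(0,L]$ we have
$0 \leq \Phi(y) \leq \Phi(L)$, and $\Phi(L) \geq 1$. So there $\hat F(y)$ is
within $2\epsilon/(1-\epsilon) \leq 3\epsilon$ of
$\Phi(y)/\Phi(L) = F(y)/F(L)$. Since $I(1) \leq 2$, Markov's inequality gives
$1-F(L) \leq e^{2\beta-L} \leq \epsilon$. It follows that
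$|\hat F - F| \leq 4\epsilon$ on the whole line.

If $\beta < 4$ and $x < 1$, return $0$ for $x < 0$ and $\hat F(1)$ for $x > 0$.
In every other case put $y = \psi(x)$, and return $\psi'(x)\hat f(y)$, where
\[
\hat f(y) = \begin{cases}
 \beta[\hat F(y)-\hat F(y-1)]/y & y \geq 1, \\
 \beta\hat F(1)y^{\beta-1} & 0 < y < 1, \\
 0 & y \leq 0. \end{cases}
\]
The middle case arises only for $\beta \geq 4$, so
$|\hat f(y)-f(y)| \leq 8\beta\epsilon$ by Lemma~\ref{LEM:facts}. The factor
$\psi'(x)$ is $\sigma$ or $4$, and so is at most $p$. In all cases the error
is at most $8p^2e^{-2p} \leq 8\cdot2^{-p} = 2^{-k}$.
\end{proof}

Let $g_k(x)$ be the value from Lemma~\ref{LEM:fourier} if $\beta \geq k+3$, and
the value from Lemma~\ref{LEM:series} otherwise. Then for all $\beta > 0$ and
all noninteger $x$,
\begin{equation}
\label{EQN:oracle}
|g_k(x)-g(x)| \leq 2^{-k}, \quad
\text{and $g_k(x)$ takes $O(k^4)$ operations.}
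\end{equation}

\subsection{The new method}
\label{SEC:new}

The algorithm keeps one number $U \in [0,1)$. A call to \flip{} doubles $U$.
If the result is at least 1, it subtracts 1 from $U$ and returns 1. Otherwise
it returns 0. So the calls read off the binary digits of the initial value of
$U$, and these are iid fair bits. Given the digits read so far, the current
value of $U$ is again uniform.

The digits are used to locate a random point under the envelope. This goes on
until a box around the point is known to lie on one side of the graph of $g$.

\begin{enumerate}
\item
The input is $\beta$. Set up $\psi$, $A$ and $K$, and draw
$U \sim \unifdist([0,1))$.
\item
Call \flip{} until it returns 1, and let $G$ be the number of zeros seen. Use
one more \flip{} to choose between $m \leftarrow G$ and $m \leftarrow -1-G$.
Set $H \leftarrow A2^{-G}$, and set $d$, $i$ and $j$ to 0.
\item
Set $d \leftarrow d+1$, $i \leftarrow 2i+\flip$ and $j \leftarrow 2j+\flip$.
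If $i = 0$, repeat this line.
\item
Set $\hat g \leftarrow g_d(m+(i+1/2)2^{-d})$ and
$\tau \leftarrow 2^{-d} + K/i$.
\item
If $H(j+1)2^{-d} \leq \hat g-\tau$, output $\psi(m+(i+U)2^{-d})$ and stop.
\item
If $Hj2^{-d} \geq \hat g+\tau$, go to line 2. Otherwise go to line 3.
\end{enumerate}

Each visit to line 2 starts a {\em round}. The current {\em box} is
\[
\big(m+i2^{-d},\,m+(i+1)2^{-d}\big) \times \big(Hj2^{-d},\,H(j+1)2^{-d}\big),
\]
and its first factor is its {\em base}. A round ends when the box is accepted
in line 5 or rejected in line 6.

\begin{lemma}
\label{LEM:correct}
The number of rounds is geometric with mean $4A$, and the output has the
distribution of $Y$.
\end{lemma}

\begin{proof}
By Lemma~\ref{LEM:envelope}, $|g'| \leq K2^d/i$ on the base of the box in
line 4. Together with~\eqref{EQN:oracle}, this gives $|g-\hat g| \leq \tau$
on the base. So accepted boxes lie below the graph of $g$, and rejected boxes
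lie above it.

A round has the same law as one in which independent uniforms $\xi$ and $\eta$
are fixed in advance, and line 3 reads their digits. Then
$i = \lfloor2^d\xi\rfloor$ and $j = \lfloor2^d\eta\rfloor$. Each value of $m$
has probability $2^{-G-2} = H/(4A)$. Hence the point $(m+\xi,H\eta)$ is
uniform on the union of the rectangles $(m,m+1)\times(0,H)$. This union has
area $4A$, and by Lemma~\ref{LEM:envelope} it covers the region under $g$ up
to a null set.

With probability 1, $\xi > 0$ and $H\eta \neq g(m+\xi)$. In that case
$\tau \to 0$ as $d \to \infty$, and so the round ends. The boxes at which a
round can end are disjoint. It follows that the accepted ones partition the
region under $g$, up to a null set. A round ends at a given accepted box with
probability equal to its area divided by $4A$. Rounds are iid, and each
accepts with probability $1/(4A)$. So the algorithm stops at that box with
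probability equal to its area.

Given all the flips, the value of $U$ in line 5 is uniform, which makes
$m+(i+U)2^{-d}$ uniform on the base. The density of this variable at $x$ is
therefore the sum of the heights of the accepted boxes whose base contains
$x$. That sum is $g(x)$ for almost every $x$. Applying $\psi$ gives $Y$.
\end{proof}

\section{The run time}
\label{SEC:runtime}

Let $D$ be the value of $d$ at which a given round ends. The work in a round
is polynomial in $G$ and $D$, so the first step is to bound their tails.

\begin{lemma}
\label{LEM:depth}
For each integer $d \geq 1$,
\[
\prob(G \geq d \text{ or } D > d) \leq (K+5)d^22^{-d}.
\]
\end{lemma}

\begin{proof}
Use $\xi$ and $\eta$ from the last proof, and let $i = \lfloor2^d\xi\rfloor$.
The events $G \geq d$ and $i = 0$ each have probability $2^{-d}$.

If $i \geq 1$ and $D > d$, then both tests failed at depth $d$. This forces
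$|H\eta-\hat g| \leq \tau + H2^{-d}$. Here $\hat g$, $\tau$ and $H$ depend only
on $m$ and $\xi$, and $H \geq 2^{-G}$. So given $m$ and $\xi$, this has
probability at most $2^{G+1}\tau + 2^{1-d}$. Since
$\prob(G = l) = 2^{-l-1}$,
\begin{align*}
\prob(G<d,\ i\geq1,\ D>d)
 &\leq 2^{1-d} + \sum_{l=0}^{d-1}\sum_{i=1}^{2^d-1}2^{-d}\Big(2^{-d}+\frac Ki\Big) \\
 &\leq [2 + d(1+Kd)]\,2^{-d}.
\end{align*}
Adding the three probabilities gives the result.
\end{proof}

\begin{lemma}
\label{LEM:flips}
Let $S$ be the total number of calls to \flip{}. Then
$\prob(S > s) \leq Ce^{-cs}$ for all $s \geq 0$ and $\beta > 0$.
\end{lemma}

\begin{proof}
Extend the rounds to an infinite iid sequence, and let $S_l$ be the number of
flips in round $l$. A round uses $G+2+2D \leq 2+3\max\{G,D\}$ flips. Since
$K \leq 112$ and $e^{1/2} < 2$, Lemma~\ref{LEM:depth} gives
$\mean[e^{S_l/6}] \leq M$ for an absolute constant $M > 1$. Each round accepts
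with probability at least $1/64$. So for any integer $r \geq 0$,
\[
\prob(S>s) \leq (63/64)^r + \prob(S_1+\cdots+S_r > s)
 \leq (63/64)^r + M^re^{-s/6}.
\]
Take $r = \lfloor s/(12\ln(M)) \rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Exactness is Lemma~\ref{LEM:correct}, and only line 1 draws a uniform.
By~\eqref{EQN:oracle}, round $l$ takes $O(G + \sum_{d\leq D}d^4) = O(S_l^5)$
operations. Summing over the rounds gives $N = O(S^5)$, and
Lemma~\ref{LEM:flips} finishes the proof.
\end{proof}

The constants have not been tuned, and they are poor for small $\beta$, where
the earlier methods are the practical choice. For $\beta \geq 4$ there are
$16/3$ rounds on average, and by Lemma~\ref{LEM:depth} the power series
routine is called at all only with probability $O(\beta^22^{-\beta})$.

\subsection{Random bits}

\begin{proof}[Proof of Theorem~\ref{THM:bits}]
Run the algorithm with fair bits in place of \flip{} until a box $\mathcal{B}$
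is accepted. This uses $O(1)$ bits on average by Lemma~\ref{LEM:flips}. It
remains to find
\[
Z = \lfloor 2^n\psi(m+(i+U)2^{-d}) \rfloor
\]
for a fresh uniform $U$. Given $\mathcal{B}$, the values of $Z$ divide the
range of $U$ into finitely many intervals. As in the interval algorithm of Han
and Hoshi~\cite{hanh1997}, reveal digits of $U$ until the open dyadic interval
they determine lies inside one of these.

Consider one of the intervals, of length $q$. The chance that $U$ lies in it
and that $r$ digits are not enough is at most $\min\{q,2^{1-r}\}$. Splitting
the sum at $r = \lceil\log_2(2/q)\rceil$ shows that
\[
\sum_{r\geq0}\min\{q,2^{1-r}\} \leq q\,[\log_2(1/q)+4].
\]
Now sum over the intervals and average over $\mathcal{B}$. The expected number
of digits is at most $\ent(Z\mid\mathcal{B})+4 \leq \ent(Z)+4$, which proves
the first claim.

Let $\beta \geq 4$ be rational. The proofs of Lemmas~\ref{LEM:correct}
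to~\ref{LEM:flips} use only that $g_k(x)$ is deterministic and within $2^{-k}$
of $g(x)$. So $g_k(x)$ may be replaced by a rational number within $2^{-k-1}$
of $g_{k+1}(x)$. It will be shown that such a number can be found in time
polynomial in $\ell$, where $\ell$ is $k$ plus the binary lengths of $\beta$
and the dyadic rational $x$.

The branches in the two routines compare $\beta$, $x$ or $\beta+\sigma x$ with
integers, and can be decided exactly by squaring. The first routine is used
only with $b = p$, so $J$ and $Q$ are found by comparing integer powers. What
remains is a fixed sequence of $O(k^4)$ steps. Each is an arithmetic
operation, an evaluation of $\pi$, $\sigma$, $\exp$ or $\cos$, or one of the
maps $v \mapsto v^\beta$ and $v \mapsto v^{\beta-1}$ on $[0,L]$, with
$4 \leq \beta \leq L$. By the bounds in the proofs of Lemmas~\ref{LEM:fourier}
and~\ref{LEM:series}, all intermediate values are at most
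$2^{\mathrm{poly}(\ell)}$ in size, all divisors are at least $1/2$, and all
arguments of $\exp$ are at most 1. Each step therefore magnifies small
absolute errors by at most $2^{\mathrm{poly}(\ell)}$, and so does the whole
sequence. Hence polynomially many bits of working precision suffice, and at
that precision each step takes polynomial time~\cite{brent1976}.

The tests in lines 5 and 6 now compare rationals. Since $d \leq S$ and $x$ has
$O(S)$ bits, finding $\mathcal{B}$ takes time polynomial in $S$ and the length
of $\beta$. In the last stage there are at most $\sigma2^n+1$ division points,
so more than $r$ digits are needed with probability at most
$(\sigma2^n+1)2^{-r}$. After each digit, the test for stopping is done exactly
in polynomial time by squaring and binary search. With
Lemma~\ref{LEM:flips}, this makes the expected time polynomial.
\end{proof}

\section{Random payments}
\label{SEC:payments}

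Dassios, Qu and Lim~\cite{dassiosql2019} also consider the generalized Vervaat
perpetuity
\[
Y = \sum_{n=1}^\infty B_nW_1\cdots W_n,
\]
where the payments $B,B_1,B_2,\ldots$ are iid and independent of the discounts.
For bounded payments with known moments, the Fourier routine alone gives
constant expected time for all large $\beta$.

\begin{theorem}
Suppose that $|B| \leq 1$, and that each moment $\mu_r = \mean[B^r]$ is
available at the cost of one operation. If $\beta\mu_2 \geq 4$, then the
generalized Vervaat perpetuity can be drawn exactly using one uniform variate
and $O(1)$ operations on average. The constant depends on neither $\beta$ nor
the distribution of $B$.
\end{theorem}

\begin{proof}
Campbell's formula for the marked Poisson process gives
\[
\mean[e^{zY}] = \exp\big(\beta\,\mean[I(zB)]\big)
 = \exp\Big(\sum_{r=1}^\infty\frac{\beta\mu_rz^r}{r\cdot r!}\Big).
\]
Put $\beta' = \beta\mu_2$, $\sigma = \sqrt{\beta'/2}$ and
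$\psi(x) = \beta\mu_1+\sigma x$. Since $|B| \leq 1$, it holds that
$|\beta\mu_r| \leq \beta'$ for $r \geq 2$. By concavity,
$\ln(1+B^2t^2/2) \geq B^2\ln(1+t^2/2)$. So Lemma~\ref{LEM:decay}, applied at
$(s+\ii t)B$, gives
\[
|\mean[e^{(s+\ii t)Y}]| \leq \mean[e^{sY}]\,(1+t^2/2)^{-\beta'e^{-|s|}/2}.
\]
In particular $X = \psi^{-1}(Y)$ has a continuous density $g$.

This bound on the transform and the bound on the coefficients are all that was
used in the case $\beta \geq 4$ of Lemma~\ref{LEM:envelope} and in
Lemma~\ref{LEM:fourier}. Both lemmas therefore hold with $\beta'$ in place of
$\beta$, and with
$\Lambda_Q(u) = \sum_{r=2}^Q\beta\mu_r(\ii u/\sigma)^r/(r\cdot r!)$.

Run the algorithm with $A = 4/3$ and $K = 1$, taking $g_k$ from
Lemma~\ref{LEM:fourier} for every $k$. Lemmas~\ref{LEM:correct}
and~\ref{LEM:depth} are unchanged. As $4^{1/3} < 2$, the expected cost of a
round is
\[
O\Big(1+\sum_{d\geq1}\prob(D\geq d)\,d^{5/2}4^{d/3}\Big)
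 = O\Big(\sum_{d\geq1}d^{9/2}(4^{1/3}/2)^d\Big) = O(1).
\]
By Wald's identity, the expected total over all rounds is $16/3$ times this.
\end{proof}

\end{document}
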